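# DECIDING WHETHER THE SEMIDEFINITE BOUND FOR THE QUADRATIC ASSIGNMENT PROBLEM IS POSITIVE REQUIRES NEARLY QUARTIC DETERMINISTIC TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

The doubly nonnegative relaxation of the quadratic assignment problem (QAP), due to Zhao, Karisch, Rendl and Wolkowicz, has about $n^4$ variables, although an instance has only $O(n^2)$ data. We prove, with no complexity assumption, that every deterministic word RAM algorithm deciding whether this bound is positive makes at least $n^4/(\log n)^c$ steps on some instance of each large order $n$. The instances have 0,1 data and a linear term. The result persists when triangle inequalities are added. The proof compiles any computation of $T$ steps into the relaxation of an instance of order about $T^{1/4}$.

The positive values in this theorem may be exponentially small. For fixed absolute accuracy, and for every lower bound at least as tight as the semidefinite one, we exclude time $O(n^{4-\delta})$ assuming the 4-Orthogonal Vectors conjecture.

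**Keywords:** Quadratic assignment problem, semidefinite programming relaxations, unconditional time lower bounds, random access machines.

**Contents.** 1 Introduction. 2 Block problems. 3 Linear systems inside the relaxation. 4 Computations inside linear systems. 5 The lower bound. 6 Low accuracy and other bounds. A Notation.

## 1 INTRODUCTION

Semidefinite bounds for QAP are strong and expensive. We ask whether the expense belongs to the known algorithms or to the bounds themselves.

### 1.1 The Quadratic Assignment Problem

For symmetric $A,B$ and arbitrary $C$, all of order $n$, the problem is
$$\mu^*:=\min_{X\in\Pi}\ \operatorname{trace}(AXBX^T-2CX^T),$$
where $\Pi$ is the set of permutation matrices. Rows of $X$ are facilities and columns are locations.

Zhao, Karisch, Rendl and Wolkowicz [18] identified the shortage of bounds that are both tight and cheap as the main obstacle to solving QAP. They asked whether their semidefinite bounds could compete in speed as well as quality. Their strongest bound, $\mu_{R3}$, is now called the doubly nonnegative bound. It underlies current exact solvers [7, 12], and Brixius [7] has strengthened it by regional triangle inequalities.

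The Gilmore–Lawler and basic eigenvalue bounds cost $O(n^3)$ operations. Methods for $\mu_{R3}$, such as [14], work with a matrix of about $n^4$ entries. Smaller relaxations have been proposed [2, 6, 9], at some loss of quality. Since the lifted objective is a single Kronecker product plus a linear term, one may hope to obtain the value of the relaxation without ever forming it.

### 1.2 Lower Bounds on Running Time

Linear programs can simulate circuits [10] and programs [3]. Průša and Werner [17] showed that several combinatorial LP relaxations are as hard as general linear programming. Bhardwaj, Chen and Narayanan [5] encoded semidefinite feasibility in optimal faces of Max-Cut relaxations. These results compare problems with one another and give no explicit time bound.

Unconditional polynomial lower bounds are known for some games [1]. The closest results to ours concern consistency tests. Berkholz [4] excluded time $O(n^{(k-3)/12})$ for $k$-consistency on multitape Turing machines. The preprint [15] gives $n^{\Omega(k)}$ for $k$-dimensional Weisfeiler–Leman equivalence, for large $k$, also on random access machines. We use the same general plan of a compressed simulation followed by diagonalization. Here, however, the relaxation is fixed, so the simulation must lose nothing in the exponent. We know of no earlier unconditional superlinear lower bound for evaluating $\mu_{R3}$.

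### 1.3 Goals

We address three questions.

1. Can the Kronecker structure be used to evaluate $\mu_{R3}$ in far fewer than $n^4$ steps?
2. Does the answer change when triangle inequalities are added?
3. Can a different bound be equally tight and much cheaper?

### 1.4 Main Results

Theorem 5.2 answers the first two questions negatively for deterministic algorithms that determine the bound exactly or within a relative error less than one. Merely deciding whether it is positive requires $n^4/(\log n)^c$ steps on a word RAM, for an absolute constant $c$. This holds for 0,1 data with $B$ of rank one and a linear term, and for any selection of triangle inequalities. No conjecture is used.

The reason is Theorem 5.1: the relaxation of an instance of order $n$ can carry out an arbitrary computation of $n^4/(\log n)^{O(1)}$ steps. One ingredient may be of separate interest. We encode $T$ steps of a random access machine by a translation-invariant linear system with a single source and nearly linear size. The usual tableau has size time times space.

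The theorem has limits. It does not cover randomized algorithms or unit-cost real arithmetic, and we prove no matching upper bound. Its positive values may be exponentially small, so it does not cover fixed absolute accuracy. For that case, and for the third question, we prove only a conditional result, Theorem 6.1.

### 1.5 Outline

Section 2 shows how $O(D)$ facilities can represent a choice among $D^2$ values. Section 3 places a structured linear system in the $D^4$ entries joining two such choices. Section 4 makes this system simulate a machine. Section 5 derives the lower bound, and Section 6 treats low accuracy.

### 1.6 Preliminaries

We write the relaxation $(QAP_{R3})$ of [18] with Gram vectors $v_0,v_{ij}$. The constraints are
$$\|v_0\|=1,\qquad \sum_j v_{ij}=v_0,\qquad \sum_i v_{ij}=v_0,\qquad \langle v_{ij},v_{kl}\rangle\ge0, \tag{1.1}$$
with equality in the last one when exactly one of $i=k$, $j=l$ holds. The sums describe the minimal face and the zeros are the gangster constraints. The other constraints of [18] follow from these. In particular $\|v_{ij}\|^2=\langle v_0,v_{ij}\rangle\le1$. The bound is
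$$\mu_{R3}=\min\ \sum_{i,j,k,l}A_{ik}B_{jl}\langle v_{ij},v_{kl}\rangle-2\sum_{i,j}C_{ij}\|v_{ij}\|^2.$$

A *regional vector* is a sum of some of the $v_{ij}$ from one row or from one column. Let $\mu_\triangle$ be the bound obtained by adding, for all regional vectors $x,y,z$,
$$\langle x,y\rangle+\langle x,z\rangle-\langle y,z\rangle\le\|x\|^2,$$
$$\|x\|^2+\|y\|^2+\|z\|^2-\langle x,y\rangle-\langle x,z\rangle-\langle y,z\rangle\le1.$$
These inequalities hold for the moments of any three 0,1 random variables. They include the entrywise triangle inequalities and the regional ones of [7]. Thus $\mu_{R3}\le\mu_\triangle\le\mu^*$.

In a *0,1 instance*, the entries of $A$, $B$ and $-C$ are 0 or 1. Then $\mu_{R3}\ge0$.

A *word RAM* has a finite program, finitely many registers, and $2^\omega$ memory cells of $\omega$ bits. Cells not holding input start at zero. Integer arithmetic, bitwise operations, shifts, branches, and indirect loads and stores each take one step. Algorithms for QAP use $\omega=O(\log n)$.

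## 2 BLOCK PROBLEMS

A *block problem* has variables with finite domains, grouped into disjoint ordered pairs called *blocks*. It also has a list of *conflicts*. A conflict forbids a pair of statements "$y=i$" and "$y'=j$" about two different variables. A single variable can be made into a block by pairing it with a constant.

A *value* of a block is a pair $p=(i,j)$. Two values $p,q$ *clash* if a statement made by $p$ conflicts with one made by $q$. We allow $p=q$.

### 2.1 The Associated Instance

Consider a block $(y,y')$, and let $i$ and $j$ run over the domains of $y$ and $y'$. Create facilities $F_i,F'_i,G_j,G_0$ and locations $L_0,L_i,L'_i,N_j$, with the following permitted assignments.

| Facility | Default location | Other permitted locations |
|---|---|---|
| $F_i$ | $L_i$ | $L_0$ |
| $F'_i$ | $L'_i$ | $L_i$ |
| $G_j$ | $N_j$ | every $L'_i$ |
| $G_0$ | none | every $N_j$ |

The value $(i,j)$ corresponds to the matching
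$$F_i\to L_0,\qquad F'_i\to L_i,\qquad G_j\to L'_i,\qquad G_0\to N_j, \tag{2.1}$$
with all other facilities at their defaults. Call $L_0$ and all $L'_i$ *marked*. Facility $F_i$ represents the statement $y=i$, and $G_j$ represents $y'=j$. A statement is true exactly when its facility is at a marked location.

Do this for every block. Pad to any desired larger order $n$ with facilities that each have one private, unmarked, permitted location. Define the data as follows.

- $A$ is the adjacency matrix of the conflicts, on the facilities that represent statements.
- $B=bb^T$, where $b$ is the indicator vector of the marked locations.
- $C$ is 0 on permitted assignments and $-1$ elsewhere.

This is a 0,1 instance. Before padding, its order is linear in the sum of the domain sizes. Yet each *pair* $(i,j)$ has its own assignment variable, namely $G_j\to L'_i$.

### 2.2 The Relaxation of the Instance

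A *pseudo-solution* gives a joint probability law to every two blocks, with the law of a block and itself supported on the diagonal. We require:

- **(P1)** Clashing pairs have probability zero.
- **(P2)** The symmetric matrix of all these probabilities, indexed by block values, is positive semidefinite.
- **(P3)** Any three blocks have a joint law with the given pair marginals.

**Lemma 2.1** *If there is a conflict-free assignment of the variables, then $\mu^*=0$. If there is a pseudo-solution, then $\mu_\triangle=0$.*

**Proof.** The first claim follows from (2.1). For the second, let $w_p$ be Gram vectors for (P2). The vectors of one block are orthogonal. The sums of the vectors of any two blocks have norm 1 and inner product 1, so all these sums equal one vector $v_0$.

For a facility $f$ and a location $l$, let $v_{fl}$ be the sum of the $w_p$ whose matching sends $f$ to $l$. Padding assignments receive $v_0$. Then (1.1) and the gangster constraints hold, and the objective is zero by (P1). Every regional vector represents an event determined by one block. So (P3) gives the triangle inequalities. □

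For the converse, take any feasible point of $(QAP_{R3})$ with objective value $\eta\le1$. For a block value $p=(i,j)$, put $w_p:=v_{G_jL'_i}$. For numbers or vectors, write $x\approx x'$ if $\|x-x'\|\le n^{O(1)}\eta^{1/4}$, with an absolute constant in the exponent.

**Lemma 2.2** *All inner products $\langle w_p,w_q\rangle$ are nonnegative, and the following hold.*

*a) The vectors of each block satisfy $\sum_pw_p\approx v_0$.*

*b) If $p$ and $q$ clash, then $\langle w_p,w_q\rangle\approx0$.*

*c) Let $\phi,\phi'$ be functions on the values of two blocks, such that $p$ and $q$ clash whenever $\phi(p)\ne\phi'(q)$. Then, for every $\zeta$,*
$$\sum_{\phi(p)=\zeta}w_p\approx\sum_{\phi'(q)=\zeta}w_q.$$

**Proof.** Every term of the objective is nonnegative, so each non-permitted assignment has a vector of norm at most $\sqrt\eta$. Apply (1.1) in turn to $L'_i$, $F'_i$, $L_i$ and $F_i$. Up to an error $n^{O(1)}\sqrt\eta$, this gives
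$$v_{F_iL_0}=\sum_jw_{(i,j)}.$$
The constraint for $L_0$ now gives a), with an error of the same form.

Let $m_f$ be the sum of $v_{fl}$ over the marked locations $l$. If $f$ represents a statement, then up to such an error $m_f$ is the sum of the $w_p$ that make this statement. For conflicting $f,f'$ we have $\langle m_f,m_{f'}\rangle\le\eta$. Nonnegativity gives b), again with error $n^{O(1)}\sqrt\eta$.

Let $x,x'$ be the two sums in c). By nonnegativity and the estimates just proved,
$$\|x\|^2\le\Big\langle x,\sum_pw_p\Big\rangle\le\Big\langle x,\sum_qw_q\Big\rangle+n^{O(1)}\sqrt\eta\le\langle x,x'\rangle+n^{O(1)}\sqrt\eta.$$
The same bound holds for $\|x'\|^2$. Hence $\|x-x'\|^2\le n^{O(1)}\sqrt\eta$. □

## 3 LINEAR SYSTEMS INSIDE THE RELAXATION

### 3.1 Shift Systems

Let $Z=\mathbb F_2^m$, with $m$ divisible by 4. A *shift system* has a finite set $\Theta$ of *types* and real unknowns $W(\theta,z)\ge0$ for $\theta\in\Theta$, $z\in Z$. One type $\theta_0$ is the *source*: we require $W(\theta_0,z)=0$ for $z\ne0$.

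A *rule* is a homogeneous linear equation or weak inequality, with integer coefficients, in terms of the form $W(\theta,z+g)$. Each rule is imposed for every $z\in Z$. The *size* $s\ge m$ is the number of bits needed to list the types and rules. The system is *solvable* if it has a nonzero solution.

**Theorem 3.1** *For a shift system of size $s$ there is an $n_0\le s^{O(1)}2^{m/4}$ with the following property. For every $n\ge n_0$ one can construct, in time $n^2(s+\log n)^{O(1)}$, a 0,1 instance of order $n$ with $B$ of rank one such that:*

1. *if the system is solvable, then $\mu_\triangle=0$;*
2. *otherwise $\mu_{R3}\ge2^{-O(n^4\log n)}$.*

The proof occupies the rest of this section. First add new types for slacks, for shifted copies, and for repeated doubling. The new unknowns are nonnegative and are linear functions of the old ones, so solvability is unchanged. After a polynomial increase in size, the rules become
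$$\sum_{\theta}c_\tau(\theta)\,W(\theta,z+g_\tau(\theta))=0,\qquad z\in Z,\quad \tau=1,\dots,\kappa, \tag{3.1}$$
with $c_\tau(\theta)\in\{-1,0,1\}$.

### 3.2 The Construction

Cut each $z\in Z$ into four quarters $z^1,\dots,z^4$. A *unit* has a left half with blocks $P,U_1,\dots,U_\kappa$ and a right half with blocks $Q,V_1^\pm,\dots,V_\kappa^\pm$.

We put $P=(y_1,y_2)$ and $Q=(y_3,y_4)$. The variable $y_k$ takes values $(\theta,z^k)$, with $z^k=0$ if $\theta=\theta_0$. The *$\tau$-label* of this value is
$$\big(|c_\tau(\theta)|,\ z^k+g_\tau(\theta)^k\big).$$
The variable $y_1$ also carries a spare sign $\pm1$. Define $\alpha_\tau=\alpha_\tau(y_1)$ to be $c_\tau(\theta)$ if this is nonzero, and the spare sign otherwise.

Each variable of $U_\tau$ and $V^\pm_\tau$ takes a label, that is, a bit and a quarter, as its value. The first variable of each of these blocks also carries a sign. Finally, every variable of the unit has one further value, *off*, whose type and label are also called off.

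Let $r=2\kappa+4$. Take $r^2$ units, indexed by $(a,b)\in\{1,\dots,r\}^2$, and two *master* variables, left and right, with domain $\{1,\dots,r\}$. The conflicts express the following conditions, each of which concerns two variables at a time.

- **(C1)** A variable in the left half of unit $(a,b)$ is off exactly when the left master differs from $a$. The same holds for the right half, the right master and $b$.
- **(C2)** In each unit, $y_1,y_2$ have the same type, and so do $y_3,y_4$. So do $y_1,y_3$, unless one of them is off.
- **(C3)** $U_\tau$ carries the $\tau$-labels of $y_1,y_2$. Both $V^\pm_\tau$ carry those of $y_3,y_4$.
- **(C4)** The sign of $V^\pm_\tau$ equals $\pm\alpha_\tau$, and it equals the sign of $U_\tau$. Each requirement is waived if one of its two variables is off.

The associated instance has order $O(\kappa^3|\Theta|2^{m/4})$ before padding. Each entry is computable in time $(s+\log n)^{O(1)}$.

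No actual signs satisfy (C4), which is the pattern of the Popescu–Rohrlich box [16]. Pairwise laws can satisfy it, but only when $\alpha_\tau$ is balanced on every cell of labels. This is how the few conflicts impose all the equations (3.1).

### 3.3 From the Relaxation to the System

We prove part 2. Take a feasible point of value $\eta\le1$. By Lemma 2.2 a), the inner products between values of the two masters have sum $\approx1$. Choose the pair $(a,b)$ with the largest one, and work in that unit.

Let $W(\theta,z)\ge0$ be the sum, over the spare sign, of $\langle w_p,w_q\rangle$, where $p,q$ are the values of $P,Q$ given by $(\theta,z)$. By (C1), (C2) and Lemma 2.2,
$$\sum_{\theta,z}W(\theta,z)\ge r^{-2}-n^{O(1)}\eta^{1/4}. \tag{3.2}$$

Fix $\tau$ and $\zeta\in Z$, and omit the index $\tau$ from the blocks. For $M\in\{P,U,Q,V^+,V^-\}$, let $x_M$ be the sum of the $w_p$ over the values of $M$ whose two labels are the appropriate $(1,\zeta^k)$. For $M\neq Q$, let $\hat x_M$ be the same sum weighted by the signs, using $\alpha_\tau$ for $P$.

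By (C3) and Lemma 2.2 c), $x_P\approx x_U$ and $x_Q\approx x_{V^\pm}$. Together with (C4) and Lemma 2.2 b), this gives
$$\pm\langle\hat x_P,x_Q\rangle\approx\pm\langle\hat x_P,x_{V^\pm}\rangle\approx\langle x_P,\hat x_{V^\pm}\rangle\approx\langle x_U,\hat x_{V^\pm}\rangle\approx\langle\hat x_U,x_{V^\pm}\rangle\approx\langle\hat x_U,x_Q\rangle.$$
The right end is the same for both signs, so $\langle\hat x_P,x_Q\rangle\approx0$. By (C2), terms with unequal types are $\approx0$. Therefore
$$\sum_\theta c_\tau(\theta)W(\theta,\zeta+g_\tau(\theta))\approx0. \tag{3.3}$$

Suppose the system is not solvable. Minimize the largest absolute residual in (3.1) over all $W\ge0$ of total mass 1 that obey the source restriction. This linear program has at most $n^4+1$ unknowns, coefficients $0,\pm1$, and a positive optimum. By Cramer's rule the optimum is at least $1/(n^4+1)!$. Comparison with (3.2) and (3.3) gives $\eta\ge2^{-O(n^4\log n)}$.

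### 3.4 From the System to the Relaxation

We prove part 1 by constructing a pseudo-solution.

**One unit.** Scale a nonzero solution $W$ to a probability law. Draw $(\theta,z)$ from it, together with an independent uniform spare sign. This determines $P$, $Q$ and, by (C3), all labels. Equation (3.1) says that
$$\alpha_\tau\text{ is uniform, conditional on the four }\tau\text{-labels}. \tag{3.4}$$
Let $\lambda$ and $\rho$ be the laws of the left and right halves when the signs of all $U_\tau,V_\tau^\pm$ are chosen independently and uniformly.

Let $\xi$ be another independent uniform sign. For each block $M$ we define an *experiment* that produces $M$ together with the whole opposite half.

| $M$ | Sign of $M$ | Signs in the opposite half |
|---|---|---|
| $P$ | | every $V^\pm_\tau$ gets $\pm\alpha_\tau$ |
| $U_\sigma$ | $\xi$ | as for $P$, except that both $V^\pm_\sigma$ get $\xi$ |
| $Q$ | | every $U_\tau$ gets $\xi$ |
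| $V^\pm_\sigma$ | $\pm\alpha_\sigma$ | as for $Q$, except that $U_\sigma$ gets $\pm\alpha_\sigma$ |

For a left block $L$ and a right block $R$, the experiments of $L$ and of $R$ give $(L,R)$ the same law $\pi_{LR}$. For $(U_\sigma,V_\sigma^\pm)$ this is (3.4), and in the other cases it is immediate. By (3.4), the single-block marginals agree with those of $\lambda$ and $\rho$. The laws $\pi_{LR}$ respect (C2) and (C4).

Let $F=\sum_LF_L$ and $G=\sum_RG_R$ be sums of functions of single left and right blocks. Put $\pi(F,G)=\sum_{L,R}\mathbb E_{\pi_{LR}}F_LG_R$. We claim that
$$|\pi(F,G)|\le r\,\|F\|_{L^2(\lambda)}\|G\|_{L^2(\rho)}. \tag{3.5}$$

Split each $F_{U_\tau}$ into a function of the labels and the sign times a function of the labels. Move the first part into $F_P$. This changes neither $F$ under $\lambda$ nor $\pi(F,G)$, because $P$ determines the left labels in the experiment of every $R$. Do the same on the right. The $\kappa+1$ summands of $F$ are now orthogonal, and so are the $2\kappa+1$ summands of $G$. Cauchy–Schwarz gives
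$$|\pi(F,G)|\le\sum_L\|F_L\|\sum_R\|G_R\|\le\sqrt{(\kappa+1)(2\kappa+1)}\ \|F\|\,\|G\|,$$
which proves (3.5).

**All units.** Fix the values $(a,b)$ of the masters. They determine which halves are on, and only unit $(a,b)$ has both halves on. Give a pair of blocks

- the law from $\lambda$ or $\rho$, if they lie in one half that is on;
- the law $\pi_{LR}$, if they lie in opposite halves of unit $(a,b)$;
- the product of their marginals otherwise, the masters and the off blocks being constant.

Average these laws uniformly over $(a,b)$. Property (P1) is clear.

**Property (P2).** A vector indexed by block values is a family of functions of single blocks. In unit $(a,b)$, let $F_{ab}$ and $G_{ab}$ be the sums of these functions over the two halves, centered under $\lambda$ and $\rho$. For fixed masters $(a,b)$, the quadratic form equals
$$h_{ab}^2+\sum_{b'}\|F_{ab'}\|^2+\sum_{a'}\|G_{a'b}\|^2+2\pi(F_{ab},G_{ab}),$$
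where $h_{ab}$ is the sum of all the means. Summing over $(a,b)$ gives
$$\sum_{a,b}\Big(h_{ab}^2+r\|F_{ab}\|^2+r\|G_{ab}\|^2+2\pi(F_{ab},G_{ab})\Big),$$
which is nonnegative by (3.5).

**Property (P3).** Take three distinct blocks. Suppose first that they do not all belong to one unit, or that they all belong to one half. For fixed masters they split into groups, each of which is a constant block, a subset of one half, or a pair with law $\pi_{LR}$. Take these groups independent and average over the masters.

In the remaining case, $M_1,M_2$ lie in one half of a unit $(a,b)$, say the left, and $M_3$ lies in the other. Let $\nu$ be the law of $(M_1,M_2)$ under $\lambda$, and $\nu'$ its law in the experiment of $M_3$. These have the same single-block marginals. Also $\nu'\le4\nu$, since they differ only in how at most two signs are chosen.

When the masters are $(a,b)$, use the experiment of $M_3$. When they are $(a,b')$ with $b'\ne b$, the block $M_3$ is off, and we give $(M_1,M_2)$ the law $(r\nu-\nu')/(r-1)$. This is nonnegative because $r\ge4$. For all other masters, $M_1,M_2$ are off and $M_3$ keeps its law. The average has the required pair marginals.

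Lemma 2.1 now completes the proof of Theorem 3.1. □

## 4 COMPUTATIONS INSIDE LINEAR SYSTEMS

A machine chooses its memory addresses as it runs, whereas a shift system has fixed connections. We pass through an intermediate model.

A *walker* consists of a set $\Gamma\subseteq Z$ of *masks* containing 0, an initial *note* $u_0\in\{0,1\}^d$, and a NAND circuit $\Phi:\{0,1\}^{2d}\to\{0,1\}^d$. A fixed field of each note is its *instruction*: accept, reject, or a pair $(g,h)\in\Gamma^2$.

The walker starts at the site $z_0=0$, and at time $t$ it leaves the note $u_t$ at $z_t$. If the instruction of $u_t$ is $(g,h)$, then $z_t+g$ must be a site $z_{t'}$ with $t'\le t$. The walker reads the note there and continues with
$$u_{t+1}=\Phi(u_t,u_{t'}),\qquad z_{t+1}=z_t+h.$$
It is *proper* if it reads only visited sites, never visits a site twice, and ends with accept or reject. Its size is the length of its description.

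### 4.1 From Machines to Walkers

The next proof uses two standard tools: path copying [11] and collision-free packing on a butterfly network [13].

**Lemma 4.1** *Let a word RAM program of at most $\omega$ bits, its initial registers, and a time limit $T\le2^\omega$ be given, with memory initially zero. In time $\omega^{O(1)}$ one can construct a proper walker with $2^m\le T\omega^{O(1)}$ that accepts exactly when the program accepts within $T$ steps.*

**Proof.** Add a clock that rejects after $T$ steps.

*Reading each record once.* We first express the computation as a sequence of $O(\omega T)$ states $x_0,x_1,\dots$ of $\omega^{O(1)}$ bits. The state $x_{t+1}$ is computed in time $\omega^{O(1)}$ from $x_t$ and at most one requested state $x_{p_t}$, where $p_t\le t$ is specified in $x_t$. No index will be requested twice.

Keep the memory in a binary trie of depth $\omega$, in which missing subtrees stand for zeros. Each state records at most one trie node, and a pointer to a node is the index of its state. The current state also holds the registers, the time, the root pointer and scratch space.

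For a load or a store, request the nodes on the relevant path and keep them in scratch space. Then record a new copy of the whole path, from the leaf upward, updating the leaf for a store. The old path becomes unreachable from the root, so its nodes are never requested again.

Choose $k$ with $2^k=O(\omega T)$ and all times less than $2^{k-1}$. Put $a_t=p_t$ if step $t$ makes a request, and $a_t=2^{k-1}+t$ otherwise. The $k$-bit strings $a_t$ are distinct.

*Disjoint routes from $t$ to $a_t$.* A site consists of a *tag* of $O(\log k)$ bits and a *position* of $k$ bits. Pad the tag so that 4 divides $m$.

For $0\le\ell\le k$, let $a_t^\ell$ be the first $\ell$ bits of $a_t$, and put
$$i_t^\ell=\#\{t'<t:\ a_{t'}^\ell=a_t^\ell\}<2^{k-\ell}.$$
The concatenation $(a_t^\ell,i_t^\ell)$ is a position. For fixed $\ell$ it determines $t$. It equals $t$ for $\ell=0$ and $a_t$ for $\ell=k$.

Fix $t$ and $\ell<k$. Write $i=i_t^\ell$ and $j=i_t^{\ell+1}$, and let $b$ be bit $\ell+1$ of $a_t$. The walker visits position $(a_t^\ell,i)$ with tag $(\ell,\mathrm{in})$ and then with tag $(\ell,\mathrm{out})$. For $q=1,\dots,k-\ell-1$ it next visits position
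$$\big(a_t^\ell,\ \lfloor i/2^q\rfloor,\ j\bmod2^q\big)\quad\text{with tag }(\ell,q,b).$$
It then replaces the remaining bit of $i$ by $b$, and arrives at $(a_t^{\ell+1},j)$ with tag $(\ell+1,\mathrm{in})$.

Suppose that two different times shared a site with tag $(\ell,q,b)$. They would have the same first $\ell+1$ address bits, so their counters would satisfy
$$0<|j-j'|\le|i-i'|<2^q,\qquad j\equiv j'\pmod{2^q}.$$
This is impossible. The routes are therefore disjoint.

*Computing the route.* Every note contains the current state, the current site, and the counters found on this route. To find $j$ from $i$, put $j=0$ if $i=0$. Otherwise, while at tag $(\ell,\mathrm{in})$, read the site with tag $(\ell,\mathrm{out})$ and position $(a_t^\ell,i-1)$. The previous time with this prefix left its bit $b'$ and counter $j'$ there. Then $j=j'+1$ if $b=b'$, and $j=i-1-j'$ if $b\ne b'$.

At tag $(k,\mathrm{in})$, if there is a request, read the site with tag $(0,\mathrm{in})$ and the same position. It holds $x_{p_t}$, so the walker can compute $x_{t+1}$. It retraces its positions using a second copy of the tags, and finally moves to position $t+1$ with tag $(0,\mathrm{in})$. It stops there if the state is final. The tag $(0,\mathrm{in})$ is coded by zero, and steps that need no reading use $g=0$.

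Every move or read changes the position by nothing, by flipping one bit, or by flipping a suffix. With arbitrary changes of tag, this needs $k^{O(1)}$ masks. The next note is computed in time $\omega^{O(1)}$, so a circuit $\Phi$ can be constructed in such time. Finally $2^m\le2^kk^{O(1)}$. □

### 4.2 From Walkers to Shift Systems

A linear relaxation of a circuit can amplify errors, and here the circuits at different sites feed one another cyclically. We give step $t$ the weight $\Lambda^{-t}$. For large $\Lambda$, this discount outweighs the amplification and forces the total error to vanish.

**Lemma 4.2** *From a proper walker of size $s$ one can construct, in time $s^{O(1)}$, a shift system over the same group $Z$ that is solvable exactly when the walker accepts.*

**Proof.** Let
$$\mathcal K=\{(M,x)\in\mathbb R\times\mathbb R^d:\ 0\le x_j\le M\text{ for all }j\},$$
and call $M$ the *mass*. Let $\gamma$ be the number of gates of $\Phi$. Choose the least power of two $\Lambda>d\,2^\gamma(1+|\Gamma|)$.

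For each site $z$ and each $\iota\in\Gamma^2$, introduce a mass $M=M_z^\iota$ and a number in $[0,M]$ for every wire of $\Phi$. A gate with inputs $x,x'$ and output $x''$ must satisfy
$$M-x\le x'',\qquad M-x'\le x'',\qquad x''\le2M-x-x'. \tag{4.1}$$
Let $I_z^\iota,R_z^\iota,O_z^\iota\in\mathcal K$ consist of this mass together with the first input, the second input and the output of $\Phi$, respectively. For $\iota=\text{accept}$, introduce only $I_z^\iota\in\mathcal K$, with mass $M_z^\iota$. Introduce nothing for reject.

Require the instruction field of $I_z^\iota$ to equal $M_z^\iota$ times the code of $\iota$. With $S_z=\sum_\iota I_z^\iota$, impose
$$S_{z+g}-R_z^{(g,h)}\in\mathcal K, \tag{4.2}$$
$$\Lambda S_z=W(\theta_0,z)\,(1,u_0)+\sum_{(g,h)\in\Gamma^2}O_{z+h}^{(g,h)}. \tag{4.3}$$
This is a shift system of size $s^{O(1)}$.

Suppose the walker accepts. At $z_t$, give mass $\Lambda^{-t}$ to the true instruction, and set its wires to $\Lambda^{-t}$ times their true values. Put $W(\theta_0,0)=\Lambda$ and set everything else to zero. Condition (4.2) holds because earlier sites have larger mass, and (4.3) holds because no site is repeated.

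Now take any solution. Define a nonnegative linear functional $e_z$ on $\mathcal K$ by
$$e_z(M,x)=\begin{cases}\sum_j|x_j-M(u_t)_j|&\text{if }z=z_t,\\ dM&\text{if }z\text{ is never visited.}\end{cases}$$
It is linear because each absolute value is either $x_j$ or $M-x_j$ throughout $\mathcal K$. Always $e_z(M,x)\le dM$. Put $E=\sum_ze_z(S_z)$. The source has no error, so (4.3) gives
$$\Lambda E=\sum_z\ \sum_{\iota=(g,h)}e_{z+h}(O_z^\iota). \tag{4.4}$$
There are three kinds of terms.

i) If $z$ is never visited, the term is at most $dM_z^\iota=e_z(I_z^\iota)$.

ii) If $z=z_t$ and $\iota$ is not the true instruction, then some bit of the instruction field is wrong with full mass. Hence $M_z^\iota\le e_z(I_z^\iota)$, and the term is at most $d\,e_z(I_z^\iota)$.

iii) Let $z=z_t$ and let $\iota=(g,h)$ be the true instruction. Measure the error of a wire by its distance from $M_z^\iota$ times its true value. By (4.1), the error of a gate is at most the sum of the errors of its inputs. By (4.2), $e_{z+g}(R_z^\iota)\le e_{z+g}(S_{z+g})$. So the term is at most
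$$d\,2^\gamma\big(e_z(I_z^\iota)+e_{z+g}(S_{z+g})\big).$$

A given site occurs as $z+g$ in case iii) at most $|\Gamma|$ times. Therefore (4.4) gives $\Lambda E\le d\,2^\gamma(1+|\Gamma|)E$, and so $E=0$.

It follows that all mass lies on visited sites and true instructions. If the walker rejects, its last site has no mass. By (4.3), the mass at $z_t$ is at most $\Lambda$ times the mass at $z_{t+1}$. Working backward, all masses vanish, and then so does the source. The solution is zero. □

## 5 THE LOWER BOUND

Lemmas 4.1 and 4.2 and Theorem 3.1 combine to give the following.

**Theorem 5.1** *There is an absolute constant $c_0$ with the following property. Let a program, initial registers and a time limit $T$ be given as in Lemma 4.1, with $\omega\ge2$, and let $n\ge\omega^{c_0}T^{1/4}$. In time $n^2(\omega+\log n)^{O(1)}$ one can construct a 0,1 instance of order $n$, with $B$ of rank one, such that:*

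1. *if the program accepts within $T$ steps, then $\mu_{R3}=\mu_\triangle=0$;*
2. *otherwise $\mu_\triangle\ge\mu_{R3}\ge2^{-O(n^4\log n)}$.*

Call a 0,1 instance with $B$ of rank one *null* if $\mu_\triangle=0$, and *positive* if $\mu_{R3}\ge2^{-n^5}$. The ellipsoid method, started from the barycenter of [18], distinguishes these cases in polynomial time. The next theorem is therefore independent of the unsettled complexity of exact semidefinite programming.

**Theorem 5.2** *There is an absolute constant $c$ with the following property. Let $\mathcal A$ be a deterministic word RAM algorithm, with words of $O(\log n)$ bits, that distinguishes null from positive instances. For every sufficiently large $n$, there is a null or positive instance of order $n$ on which $\mathcal A$ makes more than*
$$n^4/(\log n)^c$$
*steps.*

**Proof.** We diagonalize, as in the time hierarchy theorem [8]. Put
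$$c=4c_0+2,\qquad T=\lfloor n^4/\lceil\log n\rceil^{c-1}\rfloor,\qquad\omega=K\lceil\log n\rceil,$$
with logarithms to base 2. Choose the constant $K\ge5$ so that a machine with $\omega$-bit words can build the instances of Theorem 5.1 and simulate $\mathcal A$ with constant slowdown. For large $n$ we have $n\ge\omega^{c_0}T^{1/4}$.

Define a program $\mathcal D$ that starts with a program text $q$ and the number $n$ in its registers.

1. Build the instance of order $n$ from Theorem 5.1 for the program $q$, the initial registers $(q,n)$, and the time limit $T$.
2. Run $\mathcal A$ on this instance.
3. Accept if $\mathcal A$ answers "positive", and reject otherwise.

For large $n$ the text of $\mathcal D$ fits in one word. Run $\mathcal D$ on its own text. The instance it builds is null or positive by Theorem 5.1.

Suppose $\mathcal A$ makes at most $n^4/(\log n)^c$ steps on this instance. Then $\mathcal D$ halts within
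$$n^2(\log n)^{O(1)}+O\big(n^4/(\log n)^c\big)\le T$$
steps. If $\mathcal D$ accepts, the instance is null, although $\mathcal A$ called it positive. If $\mathcal D$ rejects, the instance is positive, although $\mathcal A$ called it null. Both cases contradict the correctness of $\mathcal A$. □

**Corollary 5.1** *Let $f(n)\ge1$ be arbitrary. The lower bound of Theorem 5.2 holds for every deterministic word RAM algorithm that returns, on 0,1 instances, a rational number $\beta$ with*
$$\mu_{R3}/f(n)\le\beta\le f(n)\,\mu_\triangle.$$

**Proof.** The number $\beta$ is zero on null instances and positive on positive ones. □

In particular, the corollary applies to any relaxation obtained from $(QAP_{R3})$ by adding triangle inequalities, however they are selected.

## 6 LOW ACCURACY AND OTHER BOUNDS

The instances above always have $\mu^*>0$, because (C4) has no actual solution. So Theorem 5.2 does not apply to every valid bound that dominates $\mu_{R3}$. Section 2 gives a conditional result that does.

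In the *4-Orthogonal Vectors* problem, four lists of $D$ vectors in $\{0,1\}^d$ are given. One asks for a vector from each list such that no coordinate is 1 in all four. The conjecture states that no algorithm, even a randomized one, takes time $D^{4-\delta}d^{O(1)}$ for a fixed $\delta>0$ [19]. To our knowledge it remains open. Several related hypotheses, including the strong exponential time hypothesis, were refuted in 2026; see [20].

**Theorem 6.1** *Suppose that, for some $\delta>0$, an algorithm running in time $O(n^{4-\delta})$ on instances with polynomially bounded integer data returns a number $\beta$ with*
$$\mu_{R3}-1\le\beta\le\mu^*.$$
*The algorithm may be randomized, with bounded error. Then the 4-Orthogonal Vectors conjecture is false.*

**Proof.** We may assume $\delta\le1$. Let $y_k$ range over list $k$, and form the blocks $P=(y_1,y_2)$ and $Q=(y_3,y_4)$. For each coordinate $e$, add single variables $P_e,Q_e$ with domain $\{0,1\}^2$. Conflicts require $P_e$ to hold the $e$-th coordinates of $y_1,y_2$, and $Q_e$ those of $y_3,y_4$. One more conflict forbids $P_e=Q_e=(1,1)$.

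The associated instance has order $n=O(D+d)$. If an orthogonal quadruple exists, then $\mu^*=0$ by Lemma 2.1.

Suppose none exists, and take a feasible point of value $\eta\le1$. For any values $p$ of $P$ and $q$ of $Q$, some coordinate $e$ is 1 in all four vectors. Let $x$ and $x'$ be the sums of the vectors of all values of $P$ and $Q$, respectively, that have $(1,1)$ in coordinate $e$. By Lemma 2.2,
$$0\le\langle w_p,w_q\rangle\le\langle x,x'\rangle\approx\langle w_{P_e=(1,1)},w_{Q_e=(1,1)}\rangle\approx0.$$
Summing over $p,q$ gives $1\le n^{O(1)}\eta^{1/4}$. Hence $\mu_{R3}\ge n^{-O(1)}$.

Multiply $A$ and $C$ by a fixed power of $n$ so that $\mu_{R3}\ge2$ in this case. Then $\beta\le0$ exactly when an orthogonal quadruple exists. The total time is $O((D+d)^{4-\delta})$. □

## A Notation

| Symbol | Meaning |
|---|---|
| $\mu^*$ | optimal value of QAP |
| $\mu_{R3}$, $\mu_\triangle$ | doubly nonnegative bound, without and with triangle inequalities |
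| $w_p$ | vector of the block value $p$ |
| $\approx$ | equality up to $n^{O(1)}\eta^{1/4}$, at a feasible point of value $\eta$ |
| $Z$ | the group $\mathbb F_2^m$ |
| $W(\theta,z)$ | unknown of a shift system |
| $\kappa$, $r$ | number of rules in (3.1), and $2\kappa+4$ |
| $\Gamma$, $\Phi$ | masks and circuit of a walker |
| $\omega$ | word length of the machine |

## References

[1] A. ADACHI, S. IWATA, and T. KASAI. Some combinatorial game problems require $\Omega(n^k)$ time. *Journal of the ACM*, 31:361–376, 1984.

[2] K.M. ANSTREICHER and N.W. BRIXIUS. A new bound for the quadratic assignment problem based on convex quadratic programming. *Mathematical Programming*, 89:341–357, 2001.

[3] D. AVIS, D. BREMNER, H.R. TIWARY, and O. WATANABE. Polynomial size linear programs for problems in P. *Discrete Applied Mathematics*, 265:22–39, 2019.

[4] C. BERKHOLZ. Lower bounds for existential pebble games and $k$-consistency tests. *Logical Methods in Computer Science*, 9(4), 2013.

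[5] A. BHARDWAJ, C. CHEN, and V. NARAYANAN. Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.

[6] J.F.S. BRAVO FERREIRA, Y. KHOO, and A. SINGER. Semidefinite programming approach for the quadratic assignment problem with a sparse graph. arXiv:1703.09339, 2017.

[7] N.W. BRIXIUS. An extended doubly nonnegative bound for the quadratic assignment problem. arXiv:2612.09820, 2026.

[8] S.A. COOK and R.A. RECKHOW. Time bounded random access machines. *Journal of Computer and System Sciences*, 7:354–375, 1973.

[9] Y. DING and H. WOLKOWICZ. A low-dimensional semidefinite relaxation for the quadratic assignment problem. *Mathematics of Operations Research*, 34:1008–1022, 2009.

[10] D. DOBKIN, R.J. LIPTON, and S. REISS. Linear programming is log-space hard for P. *Information Processing Letters*, 8:96–97, 1979.

[11] J.R. DRISCOLL, N. SARNAK, D.D. SLEATOR, and R.E. TARJAN. Making data structures persistent. *Journal of Computer and System Sciences*, 38:86–124, 1989.

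[12] D. HOU, T.P.D. NGUYEN, and K.-C. TOH. QUADS: An SDP-based branch-and-bound solver for the quadratic assignment problem. arXiv:2611.37131, 2026.

[13] F.T. LEIGHTON. *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann, 1992.

[14] D.E. OLIVEIRA, H. WOLKOWICZ, and Y. XU. ADMM for the SDP relaxation of the QAP. arXiv:1512.05448, 2015.

[15] OPENAI. Unconditional time lower bounds for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math, 2026.

[16] S. POPESCU and D. ROHRLICH. Quantum nonlocality as an axiom. *Foundations of Physics*, 24:379–385, 1994.

[17] D. PRŮŠA and T. WERNER. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM Journal on Optimization*, 29:1745–1771, 2019.

[18] Q. ZHAO, S.E. KARISCH, F. RENDL, and H. WOLKOWICZ. Semidefinite programming relaxations for the quadratic assignment problem. *Journal of Combinatorial Optimization*, 2:71–109, 1998.

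[19] The fine-grained complexity of bounded-variable first-order queries revisited. arXiv:2612.20017, 2026.

[20] Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.
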